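# Bounded Steady-State Imbalance for Unsplittable Poisson Flows in Datacenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Splitting every flow over its paths balances a datacenter network well, but it reorders packets. Hashing whole flows to paths avoids reordering, but a link that carries $L$ flows can then deviate from its share by order $\sqrt L$. We show that this loss is avoidable. Flows have bounded sizes, arrive as Poisson processes, and have arbitrary type-dependent durations with finite means. For any network and any prescribed rational splitting ratios, we give an online algorithm that never splits or moves a flow and needs no traffic statistics. In steady state, each link deviates from its split load by $O(h)$ flows, with exponential tails, where $h$ is the maximum path length. The bound does not depend on the load, the traffic matrix, the durations, or the size of the network. For quadratic link costs this yields a dichotomy. If one split is optimal for all demands, as in FatTree, the mean steady-state excess over the continually re-optimized splittable optimum is bounded uniformly in the traffic. Otherwise, some traffic forces an excess at least linear in the load on every online algorithm without migration. We also give a rule that samples two paths, tolerates stale measurements, and has a guarantee at all times. With fresh measurements and bounded $h$, its imbalance is logarithmic in the load and the network size. A lower bound shows that, for bounded $h$, both bounds on the largest imbalance have the optimal worst-case order, the second for polynomial loads and delays up to one mean duration.**

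***Index Terms*— Load balancing, online algorithms, unsplittable flows, insensitivity, discrepancy, datacenter network.**

## I. Introduction

Datacenter fabrics offer many paths between two racks, and an operator usually knows in what proportions they should be used. In FatTree [2], for example, equal proportions are optimal for every demand. The difficulty is to realize these proportions. Packet spraying [3] realizes them almost exactly, at the price of reordering. Equal-cost multipath hashing (ECMP) and its weighted version [4] keep each flow on one path, but realize them only on average.

Shafiee and Ghaderi [1] asked whether flows can be assigned online, without splitting or migration, so as to minimize a convex network cost. They proved that a myopic rule has a cost ratio tending to one when the network is fixed, durations are exponential, and all arrival rates grow. This is a first-order guarantee. In FatTree, ECMP satisfies it too, so it does not say how much can be gained there by observing congestion.

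This paper addresses the question behind that result: *how much balance is lost by keeping flows whole and never moving them?* Departures are the obstacle. They cannot be controlled, their times are unknown, and they keep undoing the cancellations arranged at arrivals. We show that the steady-state loss is nevertheless a bounded number of flows per link, at every load.

### A. Related Work

The closest work is [1], whose model we use with general durations. That paper also proposes sampling a few paths and updating weights periodically, and it leaves the analysis of sampling open. Kamath, Palmon and Plotkin [5] treat Poisson arrivals in general networks, with guarantees on the fraction of rejected calls. For adversarial arrivals with unknown durations, a logarithmic competitive ratio is possible when flows may be rerouted [6]. None of these results gives an additive bound that is independent of the load.

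Such bounds are known for balls and bins, including graphical and weighted models [7] and models with deletions [8]. Los and Sauerwald [9] show that weaker comparisons help when load information is outdated, and our second algorithm follows this principle. In these models a ball occupies one bin, and the choices have a uniform or regular structure. A flow occupies several links, and an arbitrary traffic matrix determines which paths can be compared. For fat-trees, Wang et al. [10] analyze a two-choice rule on the uplinks, in a mean-field limit with uniformly random destinations.

Our methods owe most to online vector balancing. The linear bias in Algorithm 2 comes from the self-balancing walk of Alweiss, Liu and Sawhney [11]. Optimal bounds for sequences of insertions are due to Kulkarni, Reis and Rothvoss [12]. Aden-Ali [14], building on the walk of Liu, Sah and Sawhney [13], couples three walks with tractable marginals so that their steps add up to a legal sign; see also [15]. We borrow this idea for Algorithm 1, with different marginal processes and a different coupling. These works do not allow departures. Gupta et al. [16] allow them, but change earlier decisions, which here would mean migration.

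Finally, we use the classical insensitivity of product-form systems [17]. Insensitive load balancing is studied in [18]. In the networks without blocking considered in [19], the best insensitive policies are static. Our network as a whole is not required to be insensitive. Its imbalance is a sum of dependent processes, each of which is.

### B. Contributions

All results assume Poisson arrivals with constant rates and flow sizes at most one. The network has $m$ links, and paths have at most $h$ links.

- **Bounded imbalance at every load.** Algorithm 1 follows any given rational split with steady-state error $O(h)$ on each link and $O(h\log m)$ on the worst link, for all duration distributions with finite means (Theorem 1).
- **A characterization of bounded excess cost.** If one split is optimal for all demands, Algorithm 1 has cost ratio $1+O(r^{-2})$ in the scaling of [1], where ECMP has $1+\Theta(r^{-1})$ for quadratic cost. For quadratic cost, these are exactly the networks in which an online algorithm can have bounded excess cost under all traffic (Theorem 2).
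- **Two sampled paths and stale information.** A softened version of the two-path rule of [1] has worst-link imbalance $O(\sqrt{h(\log(m(L+1))+\Lambda\tau)\log m})$ at all times. Here $L$ and $\Lambda$ are the largest mean load and arrival rate of a link, and $\tau$ is the feedback delay. The rule needs upper bounds on $L$ and $\Lambda\tau$ (Theorem 3).
- **A lower bound.** In a leaf–spine network with load at least logarithmic, both the $\log m$ term and the delay term are necessary for every online algorithm, for delays up to one mean duration (Theorem 4).

### C. Notations

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the usual vector norms. For a random variable $Y$, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The incidence vector of a path $P$ is $\mathbf 1_P$, and $e_l$ is a coordinate vector. The argument $\infty$ denotes steady state.

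## II. Model and Problem Statement

### A. Network and Traffic Model

The network is a graph $G(V,E)$ with $m=|E|$ links. There is a finite set $\mathcal J$ of flow types. Type $j$ has a size $s_j\in(0,1]$ and a nonempty set $R_j$ of available paths, each with at most $h$ links. Its flows arrive as a Poisson process of rate $\lambda_j>0$. Their durations are copies of a positive random variable $T_j$ with finite mean, and $\rho_j=\lambda_j\mathbb ET_j$. All arrival processes and durations are independent. The network starts empty.

An *online algorithm* assigns a path to each flow when it arrives, using its type, past arrivals and departures, and private randomness. The assignment is final. Let $X^{(j)}(t)$ be the number of type-$j$ flows present, and let $Z(t)\in\mathbb R^E$ be the vector of link loads.

### B. Splits and Imbalance

A *split* gives each type a table $P_{j,1},\dots,P_{j,d}\in R_j$. Repetitions are allowed, so any rational proportions can be represented with a common $d$. Put

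$$a_{j,i}=s_j\mathbf 1_{P_{j,i}},\qquad \bar a_j=\frac1d\sum_{i=1}^d a_{j,i}.$$

If every flow were spread evenly over its table, the load would be $\bar Z(t)=\sum_jX^{(j)}(t)\bar a_j$. The *imbalance* is

$$D(t)=Z(t)-\bar Z(t).$$

We model ECMP as an independent uniform choice from the table. It has

$$\mathbb E\|D(\infty)\|^2=\sum_j\frac{\rho_j}{d}\sum_i\|a_{j,i}-\bar a_j\|^2, \tag{1}$$

which grows linearly with the load as soon as some table contains two different paths.

### C. Problem Formulation

As in [1], the cost is $F(Z)=\sum_l g(Z_l)$, where $g(z)=z^{1+\alpha}/(1+\alpha)$ and $\alpha>0$. For a demand $x\in\mathbb R_+^{\mathcal J}$, let $z^\star(x)$ minimize $F$ over the loads of all fractional routings that send $x_j$ over $R_j$. It is unique by strict convexity. With $x_j(t)=s_jX^{(j)}(t)$, define

$$F^\star(t)=F(z^\star(x(t))),\qquad \mathcal E(t)=F(Z(t))-F^\star(t).$$

No algorithm has cost below $F^\star(t)$, even with splitting, migration and knowledge of the future. We call $\mathcal E$ the *excess cost*.

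*Definition 1:* A split is *universal* if it produces the load $z^\star(x)$ for every demand $x$.

In FatTree with shortest paths, the equal split is universal for every $\alpha$. To see this, group the links into bundles: those joining one edge switch to the aggregation layer, and those joining one pod to the core. If links are directed, treat the two directions separately. All paths of a type use the same number of links from each bundle, so the total load of a bundle does not depend on the routing. The equal split spreads this total evenly, which is optimal by Jensen's inequality. Here $h=4$. The same argument applies to leaf–spine networks, with $h=2$.

## III. Algorithm Description

The algorithm keeps $3d$ vectors $W_1,\dots,W_{3d}\in\mathbb R^E$, called *ledgers*, which are initially zero. To *enter the pair* $(i,k)$ in a ledger for a type-$j$ flow means to add $a_{j,i}-a_{j,k}$ to the ledger until that flow departs. Define

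$$\pi(w)=e^{-\eta\|w\|_1},\qquad \eta=\frac1{14h}.$$

Each ledger asks for entries with probabilities that favor larger values of $\pi$. The algorithm meets all these requests at once, with entries that add up to the effect of choosing one path.

---

**Algorithm 1** Ledger Routing

When a type-$j$ flow arrives, write $a_i=a_{j,i}$ and do the following.

1. For $n\le 3d$ and $i,k\le d$, compute
$$q_n(i,k)=\frac{1}{\sqrt3\,d^2}\,\frac{\pi(W_n+a_i-a_k)}{\pi(W_n)},\qquad Q(i,k)=\sum_nq_n(i,k). \tag{2}$$
2. Route the flow on $P_{j,I}$, where $I$ equals $i$ with probability
$$p_i=\frac1d\Big(1+\sum_k\big(Q(i,k)-Q(k,i)\big)\Big).$$
3. Draw a permutation $\sigma$ of $\{1,\dots,d\}$ with $\mathbb P\{\sigma(i)=k\}=Q(i,k)-p_i$ for all $i\ne k$.
4. List the pairs $(I,k)$ with $k\ne I$, followed by the pairs $(i,\sigma(i))$ with $\sigma(i)\neq i$.
5. Enter the listed pairs in distinct ledgers. Given the list, an item $(i,k)$ goes to ledger $n$ with probability $q_n(i,k)/Q(i,k)$.

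---

*Lemma 1 (Coupling):* Every step of Algorithm 1 can be carried out, in every state. Given the past and the type of the flow, ledger $n$ receives the pair $(i,k)$, $i\ne k$, with probability $q_n(i,k)$. Moreover, at all times,

$$D(t)=\frac1d\sum_{n=1}^{3d}W_n(t). \tag{3}$$

*Proof of Lemma 1:* Since $\|a_i-a_k\|_1\le2h$, the ratio in (2) lies in $[e^{-1/7},e^{1/7}]$. As $e^{1/7}<2/\sqrt3$, we obtain

$$\frac3{2d}\le Q(i,k)\le\frac2d,\qquad \frac{q_n(i,k)}{Q(i,k)}\le\frac4{9d}. \tag{4}$$

Hence $1/(2d)\le p_i\le3/(2d)$. Also $\sum_ip_i=1$, so Step 2 is valid.

The matrix $C(i,k)=Q(i,k)-p_i$ is nonnegative. By the definition of $p_i$, its $i$-th row and its $i$-th column both sum to $\sum_kQ(k,i)-1$, which is at most one. Increasing the diagonal therefore makes $C$ doubly stochastic. The Birkhoff–von Neumann theorem now gives the permutation in Step 3.

For Step 5, form the matrix of the required probabilities, with a row for each listed item and a column for each ledger. Its rows sum to one. There are fewer than $2d$ rows, so by (4) its columns sum to less than one. The bipartite matching polytope is integral, so this matrix is a mixture of injections from items to ledgers.

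The expected number of copies of $(i,k)$ in the list is $p_i+C(i,k)=Q(i,k)$. A ledger receives at most one item. Hence ledger $n$ receives $(i,k)$ with probability $q_n(i,k)$.

Finally, the entries of the flow add up to

$$\sum_k(a_I-a_k)+\sum_i(a_i-a_{\sigma(i)})=d\,(a_I-\bar a_j).$$

Summing over the flows present gives (3). □

*Remark 1:* The work per flow is polynomial in $d$ and $h$, and only links in the table of the arriving flow are examined. Arrival rates and duration distributions are never used.

## IV. Performance Analysis via Product Forms

### A. Main Results

The times at which the network empties are regeneration points, because all ledgers are then zero. They are the regeneration points of an $M/G/\infty$ queue with finite load. A cycle has finite mean and contains an exponential idle period, so the state converges in distribution to a unique steady state.

*Theorem 1:* For every network, split and traffic as in Section II, Algorithm 1 satisfies, for all $l\in E$ and $y\ge0$,

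$$\mathbb P\{|D_l(\infty)|\ge y\}\le3e^{-y/(84h)},\qquad \mathbb E\,D_l(\infty)^2\le(84h)^2,$$

and

$$\mathbb E\|D(\infty)\|_\infty\le42h\,(1+\ln 2m).$$

Thus any fixed split, such as one computed by traffic engineering, can be realized with whole flows up to an error that does not grow with the traffic. The next theorem compares with the optimum.

*Theorem 2:* Fix the network, the types and their path sets.

(a) Suppose that Algorithm 1 is run with a universal split. If $\alpha=1$, then for all arrival rates and duration distributions,
$$\mathbb E\,\mathcal E(\infty)\le\tfrac12m(84h)^2.$$
For every $\alpha>0$, if the rates are $r\lambda_j$ and everything else is fixed, then as $r\to\infty$,
$$\frac{\mathbb E F(Z(\infty))}{\mathbb EF^\star(\infty)}=1+O(r^{-2}).$$

(b) Suppose that $\alpha=1$ and no universal split exists. Then there are rates $\lambda_j$ and a constant $\epsilon>0$ with the following property. With rates $r\lambda_j$ and exponential durations of mean one, for all large $r$, every online algorithm has
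$$\limsup_{t\to\infty}\mathbb E\,\mathcal E(t)\ge\epsilon r.$$
This holds even if flows may be split on arrival.

For an example of case (b), take two parallel links, one type confined to the first link, and one type that may use both.

We prove Theorem 1 and Theorem 2(a) in this section. Theorem 2(b) is proved in Section VI.

### B. The Law of One Ledger

We use the following case of the insensitivity theorem for partially balanced systems [17].

*Proposition 1 (Insensitivity):* Let $\mathcal C$ be a finite set of classes, let $\nu_c>0$, and let $\Phi:\mathbb Z_+^{\mathcal C}\to(0,1]$. Suppose that, when the vector of class populations is $N$, class-$c$ customers enter at rate $\nu_c\Phi(N+e_c)/\Phi(N)$, and that these rates are bounded. Suppose that each customer stays for an independent time, with a class-dependent distribution of finite mean $\bar t_c$. Then the stationary law of $N$ is proportional to

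$$\Phi(N)\prod_c\frac{(\nu_c\bar t_c)^{N_c}}{N_c!}.$$

*Lemma 2:* For every ledger $n$, link $l$ and $y>0$,
$$\mathbb P\{|W_{n,l}(\infty)|\ge y\}\le2e^{-\eta y}.$$

*Proof of Lemma 2:* Take as classes the triples $c=(j,i,k)$ with $i\ne k$. Put $v_c=a_{j,i}-a_{j,k}$ and $\nu_c=\lambda_j/(\sqrt3d^2)$. If $N_c$ counts the class-$c$ entries currently in ledger $n$, then $W_n=\sum_cN_cv_c$.

By Lemma 1, the conditional law of a new entry, given the entire past, depends only on $W_n$ and the type. Given the type, the duration of the flow is independent of the entry and of the past. Therefore this ledger, viewed alone, has the law of the system in Proposition 1, with $\Phi(N)=\pi(\sum_cN_cv_c)$.

Let $Y=\sum_cN'_cv_c$, where the $N_c'$ are independent Poisson variables with means $\nu_c\bar t_c$. Write $W=W_n(\infty)$. Proposition 1 says that, for every $f\ge0$,

$$\mathbb Ef(W)=\frac{\mathbb E[f(Y)\pi(Y)]}{\mathbb E\,\pi(Y)}. \tag{5}$$

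We now use a Fourier positivity argument, familiar from Gaussian measures on lattices [20]. The classes $(j,i,k)$ and $(j,k,i)$ have equal means and opposite vectors. Hence

$$\mathbb Ee^{\mathrm i\langle\xi,Y\rangle}=\exp\Big(\sum_c\nu_c\bar t_c\big(\cos\langle\xi,v_c\rangle-1\big)\Big)=:\Psi(\xi)>0.$$

Also $\pi(w)=\mathbb Ee^{\mathrm i\langle\xi,w\rangle}$ when $\xi$ has independent Cauchy coordinates of scale $\eta$. Thus, for every $b\in\mathbb R^E$,

$$\mathbb E\,\pi(Y-b)=\mathbb E\big[\cos\langle\xi,b\rangle\,\Psi(\xi)\big]\le\mathbb E\,\Psi(\xi)=\mathbb E\,\pi(Y).$$

By (5), this means that $\mathbb E[\pi(W-b)/\pi(W)]\le1$. Take $b=ye_l$. The ratio equals $e^{\eta y}$ on $\{W_l\ge y\}$, so this event has probability at most $e^{-\eta y}$. The choice $b=-ye_l$ gives the other tail. □

### C. Proofs of Theorem 1 and Theorem 2(a)

*Proof of Theorem 1:* Integrating the bound of Lemma 2, with a union bound over links for the last estimate, gives

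$$\mathbb Ee^{\eta|W_{n,l}|/2}\le2\sqrt2,\qquad \mathbb EW_{n,l}^2\le\frac4{\eta^2},\qquad \mathbb E\|W_n\|_\infty\le\frac{1+\ln2m}{\eta}.$$

By (3), $D/3$ is the average of the ledgers. By convexity it satisfies the same three bounds, however the ledgers depend on each other. Substitute $\eta=1/(14h)$, and apply Markov's inequality to the first bound. □

*Proof of Theorem 2(a):* The split is optimal, so all paths in the table of a type with positive demand have the same marginal cost at $\bar Z$. By continuity, this also holds for types with zero demand. Hence

$$\langle\nabla F(\bar Z),a_{j,i}-\bar a_j\rangle=0\quad\text{for all } j,i. \tag{6}$$

It follows that $\langle\nabla F(\bar Z),D\rangle=0$, and so

$$\mathcal E=\sum_l\big[g(\bar Z_l+D_l)-g(\bar Z_l)-g'(\bar Z_l)D_l\big]. \tag{7}$$

For $\alpha=1$ this is $\|D\|^2/2$, and the first claim follows from Theorem 1.

For general $\alpha$, write $\mathbb E\bar Z_l=rz_l$. Links with $z_l=0$ are never used. For any other link, consider the event that $|\bar Z_l-rz_l|$ and $|D_l|$ are both at most $rz_l/4$. On this event, Taylor's theorem bounds the $l$-th term of (7) by $O(r^{\alpha-1})D_l^2$. The complement has probability $e^{-\Omega(r)}$, by Poisson concentration and Theorem 1. The second moment of the term is polynomial in $r$, so the complement contributes $e^{-\Omega(r)}$ by the Cauchy–Schwarz inequality. Thus $\mathbb E\,\mathcal E=O(r^{\alpha-1})$. Finally, Jensen's inequality gives $\mathbb EF^\star=\Omega(r^{1+\alpha})$. □

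For $\alpha=1$, (1) and (7) give the ratio $1+\Theta(r^{-1})$ for ECMP quoted in Section I.

*Remark 2:* The proof of Theorem 1 uses only the bound $\|a_{j,i}-a_{j,k}\|_1\le2h$. With tables $(v,-v)$, it applies to online signing of vectors from any finite set with $\|v\|_1\le h$, under Poisson arrivals and independent lifetimes. The vectors present then have expected steady-state discrepancy $O(h\log m)$, and no sign is ever changed.

## V. A Randomized Algorithm with Two Paths

Algorithm 1 reads the whole table and needs current information. We now give a simpler rule that reads two paths and uses one counter per link. The counters form a vector $B(t)$, which is zero for $t\le0$.

A flow arriving at time $u$ sees the counters as they were just before time $\hat u$. The map $u\mapsto\hat u$ is deterministic and nondecreasing, with $u-\tau\le\hat u\le u$. This covers fresh information, a fixed delay, and periodic updates.

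---

**Algorithm 2** Soft Two-Path Routing with Parameter $c$

When a type-$j$ flow arrives at time $u$, do the following.

1. Draw $i,k$ independently and uniformly from $\{1,\dots,d\}$. Set
$$v=\frac{a_{j,i}-a_{j,k}}2,\qquad b=\frac{a_{j,i}+a_{j,k}}2-\bar a_j,\qquad y=-\frac{\langle B(\hat u-),v\rangle}{c}.$$
2. If $|y|\le1$, draw $\varepsilon\in\{-1,1\}$ with mean $y$. Otherwise set $\varepsilon=y$.
3. Route the flow on $P_{j,i}$ if $\varepsilon>0$, and on $P_{j,k}$ otherwise.
4. Add $b+\varepsilon v$ to $B$ until the flow departs.

---

The vector $B$ equals $D$, except for corrections from the rare flows with $|y|>1$. Those flows also use a single path; only their contribution to the counters is altered.

*Remark 3:* In FatTree, (6) with $\alpha=1$ gives $\langle\bar Z,v\rangle=0$. One may therefore store $B+\bar Z$, which is the actual load apart from the corrections, and which changes only on the two sampled paths. Then $y$ is the difference of the two marginal path costs of [1], divided by $2c$. So Algorithm 2 is the two-path rule of [1], with a linear response in place of the hard comparison.

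Let $L=\max_l\sum_j\rho_j\bar a_{j}(l)$ and $\Lambda=\max_l\sum_j\lambda_j\bar a_j(l)$, where $\bar a_j(l)$ is the $l$-th coordinate of $\bar a_j$.

*Theorem 3:* Consider any network, split and traffic as in Section II, and let

$$c\ge\max\big\{200h\big(2+\ln(m(L+1))\big),\ 2h\Lambda\tau\big\}.$$

Then, under Algorithm 2, for every $t\ge0$ and $l\in E$,

$$\mathbb E|D_l(t)|\le10\sqrt c,\qquad \mathbb E\|D(t)\|_\infty\le20\sqrt{c\,(2+\ln m)}.$$

Up to logarithms, the imbalance is thus governed by the number of flows that arrive at a link during one feedback delay. Under ECMP it is governed by the number of flows in progress.

For the lower bound, call an online algorithm *$\tau$-stale* if its decision at time $u$ uses only private randomness, arrivals up to time $u$, and departures up to time $u-\tau$. Every online algorithm is $0$-stale. Algorithm 2 with $\hat u=u-\tau$ is $\tau$-stale.

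*Theorem 4:* Take a leaf–spine network with two spines and $2n$ leaves, with the equal split. Let $n$ types join disjoint pairs of leaves. Each has its two shortest paths, unit size, rate $2L$, and exponential durations of mean one. There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$, $L\ge\ln n$ and $t\ge2$, every $\tau$-stale algorithm has

$$\mathbb E\|D(t)\|_\infty\ge c_0\sqrt{\big(\ln n+L\min\{\tau,1\}\big)\ln n}.$$

In this network $m=4n$, $h=2$ and $\Lambda=L$. Hence the order $\log m$ in Theorem 1 cannot be improved. Likewise, with the smallest permitted $c$, the worst-link bound of Theorem 3 has the optimal order when $\tau\le1$ and $\ln n\le L\le n^{O(1)}$.

## VI. Formal Proofs of Theorems 2(b), 3 and 4

### A. Proof of Theorem 2(b)

Let $\alpha=1$. The KKT conditions describe the graph of $z^\star$ as a finite union of polyhedral cones. Hence $z^\star$ is continuous, piecewise linear and positively homogeneous. So are the functions

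$$\gamma_{j,P}(x)=\langle z^\star(x),\mathbf 1_P\rangle-\min_{P'\in R_j}\langle z^\star(x),\mathbf 1_{P'}\rangle\ge0.$$

Suppose that a routing of $x$ puts volume $y_{j,P}$ on path $P$ and has load $Z$. An optimal routing uses only paths with $\gamma_{j,P}(x)=0$, so expanding the square gives

$$F(Z)-F(z^\star(x))=\tfrac12\|Z-z^\star(x)\|^2+\sum_{j,P}y_{j,P}\,\gamma_{j,P}(x). \tag{8}$$

The map $z^\star$ is not linear. Indeed, $z^\star(e_j)$ is the minimum-norm point of a rational polytope, so it is a rational mixture of the paths in $R_j$. If $z^\star$ were linear, these mixtures would form a universal split.

Consequently there is a strictly positive $x^0$ such that, for small $\xi$,

$$z^\star(x^0+\xi)=z^\star(x^0)+\zeta(\xi),$$

where $\zeta$ is continuous and positively homogeneous but not linear. Let $S_j$ be the set of paths $P\in R_j$ for which $\gamma_{j,P}$ vanishes on a neighborhood of $x^0$. For $P\notin S_j$, piecewise linearity and homogeneity give an open ball $\mathcal B$ and $\kappa>0$ such that, for all large $r$,

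$$\gamma_{j,P}(rx^0+\sqrt r\,\xi)\ge\kappa\sqrt r\quad\text{for all }\xi\in\mathcal B. \tag{9}$$

Set $\lambda_j=x_j^0/s_j$, and suppose that the theorem fails for these rates. Then, along a sequence $r\to\infty$, there are algorithms and times $t=t_r\ge\ln r$ with

$$\mathbb E\,\mathcal E(t)+\mathbb E\,\mathcal E(t+1)=o(r). \tag{10}$$

Put $\xi_r(u)=(x(u)-rx^0)/\sqrt r$. The counts $X^{(j)}(t)$ are independent Poisson variables with means $r\lambda_j-O(1)$. So $\xi_r(t)$ converges in law to a nonsingular Gaussian vector.

*Step 1: for $P\notin S_j$, $y_{j,P}(t)/\sqrt r\to0$ in probability.* If not, there are $\delta>0$ and $K<\infty$ such that, along a subsequence, the event

$$\{y_{j,P}(t)\ge\delta\sqrt r,\ \|\xi_r(t)\|\le K\}$$

has probability at least $\delta$. Condition on a history up to time $t$ in this event. Each flow present survives to time $t+1$ independently with probability $1/e$. Flows cannot be moved and have size at most one, so Chebyshev's inequality gives $y_{j,P}(t+1)\ge\delta\sqrt r/3$ with probability tending to one.

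By the central limit theorem for the binomial survivors and the Poisson newcomers, $\xi_r(t+1)-\xi_r(t)/e$ converges to a fixed nonsingular Gaussian law, uniformly over these histories. So $\xi_r(t+1)\in\mathcal B$ with probability bounded away from zero. Now (8) and (9) give $\mathbb E\,\mathcal E(t+1)=\Omega(r)$, contrary to (10).

*Step 2: $\zeta$ is linear.* Since $x_j(t)$ has order $r$, Step 1 shows that each $S_j$ contains some path $P_j$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of

$$\operatorname{span}\{\mathbf 1_P-\mathbf 1_{P_j}:P\in S_j,\ j\in\mathcal J\},$$

and define the linear map $\Gamma x=\sum_jx_j\Pi\mathbf 1_{P_j}$. We have three facts.

- By Step 1, $(\Pi Z(t)-\Gamma x(t))/\sqrt r\to0$ in probability.
- By (8) and (10), $(Z(t)-z^\star(x(t)))/\sqrt r\to0$ in probability.
- By the definition of $S_j$, $\Pi z^\star(x(t))=z^\star(x(t))$ with probability tending to one.

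Together they give

$$\sqrt r\,\big(z^\star(x^0)-\Gamma x^0\big)+\zeta(\xi_r(t))-\Gamma\xi_r(t)\to0\quad\text{in probability}.$$

Since $\xi_r(t)$ is tight, $z^\star(x^0)=\Gamma x^0$. Since its limit law has full support and $\zeta$ is continuous, $\zeta=\Gamma$. This contradicts the choice of $x^0$. □

### B. Proof of Theorem 3

We write each linear functional of $B(t)$ as the final value of a martingale, and bound its variance by an energy inequality that does not involve the load.

For a type-$j$ flow, the vectors in Step 1 of Algorithm 2 satisfy

$$\mathbb Eb=0,\qquad \mathbb E\,bb^{\mathsf T}=\mathbb E\,vv^{\mathsf T}=:A_j,\qquad\|b\|^2\le2h,\qquad\|v\|^2\le h/2.$$

Here $A_j$ is half the covariance matrix of a uniformly chosen $a_{j,i}$. Let $A=\sum_j\lambda_jA_j$. The matrix $\sum_j\lambda_jd^{-1}\sum_ia_{j,i}a_{j,i}^{\mathsf T}$ dominates $2A$ in the semidefinite order. Its entries are nonnegative and its row sums are at most $h\Lambda$. Therefore

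$$\|A\|\le h\Lambda/2,\qquad 2\tau\|A\|/c\le1/2. \tag{11}$$

Fix $t>0$ and a unit vector $\theta$. Define deterministic functions by

$$\begin{aligned}
\phi(w)&=\theta\,\mathbf 1\{w\le t\}-\frac1c\int_0^t\mathbf 1\{\hat u>w\}f(u)\,du,\\
\psi(u,T)&=\phi(u)-\phi(u+T),\\
f(u)&=\sum_j\lambda_jA_j\,\mathbb E\psi(u,T_j).
\end{aligned} \tag{12}$$

We have $\phi(w)=0$ for $w>t$, and $\phi(w)$ depends only on values of $\phi$ at later times. So (12) is a linear Volterra equation, and Picard iteration gives a bounded solution on $[0,\infty)$. Put

$$H(u)=\sum_j\lambda_j\mathbb E\big[\psi(u,T_j)^{\mathsf T}A_j\psi(u,T_j)\big].$$

*Lemma 3 (Energy Inequality):* We have $\|\phi(w)\|\le1$ for all $w\ge0$, and $\int_0^tH(u)\,du\le2c$.

*Proof of Lemma 3:* Let $\chi(w)=\theta-c^{-1}\int_w^tf$. Since $\hat u$ is nondecreasing and lies in $[u-\tau,u]$, for each $w\in[0,t]$ we have $\phi(w)=\chi(w')$ for some $w'\in[w,\min\{w+\tau,t\}]$. Differentiating $\|\chi\|^2$ gives

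$$1-\|\chi(w)\|^2=\frac2c\int_w^t\langle\phi,f\rangle-\frac2c\int_w^t\langle\phi-\chi,f\rangle. \tag{13}$$

Write $|z|_j^2=z^{\mathsf T}A_jz$. Then

$$2\phi(u)^{\mathsf T}A_j\psi(u,T)=|\psi(u,T)|_j^2+|\phi(u)|_j^2-|\phi(u+T)|_j^2.$$

For every fixed $T$, the difference of the last two terms has a nonnegative integral over $u\in[w,t]$, because $\phi$ vanishes after $t$. So the first term on the right of (13) is at least $c^{-1}\int_w^tH$.

For the second term, note that $\|\phi(u)-\chi(u)\|\le c^{-1}\int_u^{\min\{u+\tau,t\}}\|f\|$. Also $\|f(u)\|^2\le\|A\|H(u)$, by the Cauchy–Schwarz inequality. Using $2\|f(u)\|\|f(u')\|\le\|f(u)\|^2+\|f(u')\|^2$ and then (11), we bound the absolute value of the second term by

$$\frac{2\tau}{c^2}\int_w^t\|f\|^2\le\frac1{2c}\int_w^tH.$$

Thus $1-\|\chi(w)\|^2\ge(2c)^{-1}\int_w^tH$, which proves both claims. □

*Lemma 4 (Moments):* Let $p$ be an even integer with $2\le p\le c/(200h)$. Then $\|\langle\theta,B(t)\rangle\|_{L^p}\le7\sqrt{pc}$ for all $t$ and all unit vectors $\theta$. Moreover, for each fixed $u,j,i,k$, the variable $y$ in Algorithm 2 satisfies $\|y\|_{L^p}\le1/3$.

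*Proof of Lemma 4:* For the analysis, use the filtration that reveals the duration of a flow at its arrival. Consider a type-$j$ arrival at time $u$, and condition on the past and on its duration. Its contribution $b+\varepsilon v$ then has mean exactly $-A_jB(\hat u-)/c$. This is the purpose of setting $\varepsilon=y$ when $|y|>1$.

For a flow with arrival time $u$ and duration $T$, let $\Delta=\langle b+\varepsilon v,\psi(u,T)\rangle$. It follows that

$$M(w)=\sum_{\text{arrivals in }[0,w]}\Delta+\frac1c\int_0^w\langle f(u),B(\hat u-)\rangle\,du,\qquad 0\le w\le t,$$

is a martingale. All its moments are finite. Indeed, the sum of the norms of the contributions grows at most exponentially in the number of arrivals, which is Poisson.

Substitute the first line of (12) into $\Delta$. A flow contributes to $B(t)$ exactly when $u\le t<u+T$, and to $B(w-)$ exactly when $u<w\le u+T$. Hence

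$$\sum_{\text{arrivals in }[0,t]}\Delta=\langle\theta,B(t)\rangle-\frac1c\int_0^t\langle f(u),B(\hat u-)\rangle\,du,$$

that is, $M(t)=\langle\theta,B(t)\rangle$.

Fix a horizon $t_0$. Let $N<\infty$ be the supremum of $\|\langle\theta,B(t)\rangle\|_{L^p}$ over $t\le t_0$ and unit vectors $\theta$. Put $\beta=1+\sqrt{h/2}\,N/c$. At any fixed time, $B$ almost surely has no jump. So for $u\le t_0$ and fixed $(j,i,k,T)$, we have $\|y\|_{L^p}\le\beta-1$ and $\|\varepsilon\|_{L^p}\le\beta$. Lemma 3 gives $\|\psi\|\le2$, and so

$$\|\Delta\|_{L^p}\le\beta\big(|\langle b,\psi\rangle|+|\langle v,\psi\rangle|\big)\le3\sqrt{2h}\,\beta=:J.$$

If we average the square of the middle expression over $(i,k,T)$ and sum over $j$ with weights $\lambda_j$, we get at most $4\beta^2H(u)$.

Let $t\le t_0$ and $\mu(w)=\|M(w)\|_{L^p}$. By the compensation formula, $(\mu^p)'$ is the rate-weighted expectation of

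$$(M+\Delta)^p-M^p-pM^{p-1}\Delta\le\tfrac12p^2\Delta^2(|M|+|\Delta|)^{p-2}.$$

Hölder's inequality, applied for each fixed $(j,i,k,T)$, yields

$$(\mu^p)'\le2p^2\beta^2H\,(\mu+J)^{p-2}.$$

Wherever $\mu\ge pJ$, we have $(\mu+J)^{p-2}\le e\mu^{p-2}$, and hence $(\mu^2)'\le4ep\beta^2H$. By Lemma 3 and the bound $hp\le c/200$,

$$\mu(t)^2\le p^2J^2+8ep\beta^2c\le22\beta^2pc.$$

Taking the supremum gives $N\le\beta\sqrt{22pc}$. Thus $\beta\le1+\beta\sqrt{11hp/c}\le1+\beta/4$, and so $\beta\le4/3$. Both claims follow, since $t_0$ was arbitrary. □

*Proof of Theorem 3:* Let $p_0$ be the largest even integer not exceeding $2+\ln(m(L+1))$. A flow present contributes $(|y|-1)_+|v_l|$ in absolute value to $B_l-D_l$. For each fixed $u,j,i,k$, Lemma 4 gives $\mathbb E(|y|-1)_+\le\mathbb E|y|^{p_0}\le3^{-p_0}$. Also $\mathbb E|v_l|\le\bar a_j(l)$, and the duration of the flow is independent of $(y,v)$ given its type. Therefore

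$$\mathbb E\|B(t)-D(t)\|_1\le3^{-p_0}\sum_l\sum_j\rho_j\bar a_j(l)\le3^{-p_0}mL\le1.$$

Lemma 4 with $p=2$ gives $\mathbb E|B_l(t)|\le7\sqrt{2c}$. With $p$ the largest even integer not exceeding $2+\ln m$, it gives

$$\mathbb E\|B(t)\|_\infty\le7m^{1/p}\sqrt{pc}\le7e\sqrt{c(2+\ln m)}.$$

Since $c\ge400$, the additional error of one is absorbed in the stated constants. □

### C. Proof of Theorem 4

Assume that $n\ge e^{15}$, and set

$$k=\Big\lfloor\frac{\ln n}{15}\Big\rfloor,\qquad \delta=\frac12\max\Big\{\min\{\tau,1\},\frac{12k}L\Big\}\le\frac12.$$

Call a flow *old* if it is present at time $t-\delta$. Call a type *good* if it has at least $L$ old flows and, in the case $\delta>\tau$, it also has no arrival in $(t-\delta,t]$.

The number of old flows of a type is Poisson, with mean between $1.55L$ and $2L$. Since $L\ge15$, Chebyshev's inequality shows that it is at least $L$ with probability at least $1/2$. If $\delta>\tau$, then $2L\delta=12k$. Hence the types are good independently, each with probability at least $e^{-12k}/2$.

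Condition on the private randomness, the history up to time $t-\delta$, and the arrival times, types and durations of the flows arriving in $(t-\delta,t]$. This determines the paths of all flows of good types up to time $t$. Indeed, either these types have no new flows, or $\delta\le\tau$ and the algorithm has seen no departure from the window. The old flows still depart in the window independently, each with probability $q=1-e^{-\delta}$.

For each good type, choose a path with at least $L/2$ old flows, and condition also on the departures from its other path. At time $t$, the difference between the loads of its two paths is then $a-U$. Here $a$ is fixed, and $U$ is the binomial number of old flows that leave the chosen path. The variables $U$ of different types are independent.

Let $U'$ be an independent copy of $U$. Divide the old flows on the chosen path into $k$ blocks, each of size at least $L/(4k)$. The contribution $S$ of a block to $U-U'$ is symmetric. Since $q(1-q)\ge\delta/3$, its variance satisfies

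$$\varsigma^2\ge\frac{L\delta}{6k}\ge1.$$

Moreover, $\mathbb ES^4\le3\varsigma^4+\varsigma^2\le4\varsigma^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P\{S\ge\varsigma/2\}\ge9/128>e^{-3}$.

Let $y=\frac14\sqrt{L\delta k/6}$. Since the blocks are independent,

$$\mathbb P\{|a-U|\ge y\}\ge\tfrac12\mathbb P\{|U-U'|\ge2y\}=\mathbb P\{U-U'\ge2y\}\ge e^{-3k}.$$

Removing the conditioning, the probability that every type has a load difference below $y$ is at most

$$\big(1-\tfrac12e^{-15k}\big)^n\le e^{-1/2}.$$

On the complementary event, $\|D(t)\|_\infty\ge y/2$. Substituting the values of $k$ and $\delta$ completes the proof. □

## VII. Concluding Remarks

Under Poisson traffic, whole flows can follow any rational split with a steady-state error per link that depends only on the path length and the largest flow size. In FatTree, this brings online routing within a bounded number of flows per link of ideal packet spraying. For quadratic cost, a bounded excess over the re-optimized optimum is possible under all traffic exactly when a universal split exists.

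The results have several limits. We have not bounded the time that Algorithm 1 takes to approach steady state. Algorithm 2 has a guarantee at all times, but its bound contains a logarithm of the load. The constants are large and have not been optimized, and we report no simulations. In networks without a universal split, the split must be supplied, whereas the myopic rule of [1] reaches a first-order optimum by itself. Finally, Theorem 3 concerns a soft comparison. We do not know whether the hard comparison of [1] has a similar guarantee uniformly over traffic matrices.
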